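\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\title[Deep ReLU networks with a full activation space]{Identifiability and reconstruction\\ of deep ReLU networks\\ with a full activation space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand\RR{\mathbb{R}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\paths{\mathcal{P}}
\newcommand\rel{\mathcal{K}}
\newcommand\lin{\mathcal{N}}
\newcommand\ring{\mathcal{R}}
\newcommand\ReLU{\mathtt{ReLU}}
\newcommand\Vs{\mathtt{V}}
\newcommand\Id{\mathrm{Id}}
\newcommand\realiz[1]{\boldsymbol{R}_{#1}}
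\newcommand\linspan[1]{\mathtt{span}\{#1\}}

\begin{document}

\begin{abstract}
Stock and Gribonval attach to a ReLU network a path embedding $\Phi(\theta)$ and a linear space $\Vs(\theta)$, which is trivial when the path activations are linearly independent. For one hidden layer, they show that $\Vs(\theta)=\{0\}$ and an irreducibility condition make the network identifiable up to permutation and scaling. They leave the deep case open. We prove this implication at every depth, with an explicit stronger form of irreducibility, for networks with at least two outputs and hidden widths at least three. Deep networks with one output are covered by a second-order version of the rank condition. Any finite set of rational inputs that witnesses the rank condition identifies the network. Moreover, given the outputs on this set to polynomially many bits, a deterministic polynomial-time algorithm recovers the depth, the widths and all the parameters. Finally, a Gaussian random network of fixed depth and at least logarithmic widths satisfies the rank condition with high probability on any given sample that is well spread and polynomially large.
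\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Permuting or rescaling the hidden neurons of a ReLU network does not change the function it computes. The network is \emph{identifiable} from a set of inputs when its outputs on this set determine it up to these operations. Stock and Gribonval \cite{SG} study this property through an embedding $\Phi(\theta)$, which lists the products of the parameters $\theta$ along the paths of the network. Each output is a linear form in $\Phi(\theta)$ whose coefficients depend on the activations, and $\Vs(\theta)$ is the common kernel of these forms. For one hidden layer, identifiability from a bounded set is equivalent to $\Vs(\theta)=\{0\}$ together with a condition called irreducibility. For deeper networks, the identifiability that \cite{SG} derives from $\Vs(\theta)=\{0\}$ is only local, and the following questions are raised there.
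\begin{enumerate}[(1)]
\item Does $\Vs(\theta)=\{0\}$, with a possibly stronger irreducibility, still govern \emph{global} identifiability?
\item Is there an explicit algorithm that reconstructs $\theta$ from finitely many samples?
\item Under which concrete conditions is $\Vs(\theta)=\{0\}$?
\end{enumerate}

We prove that the condition in the first question is sufficient at every depth (Theorem~\ref{th:ident}). The proof gives a polynomial-time reconstruction algorithm, which neither chooses its inputs nor knows the architecture (Theorem~\ref{th:algo}). We then show that the condition is typical for random networks (Theorem~\ref{th:random}).

The method is arithmetic. On rational inputs, the outputs are \emph{rational} combinations of the path products. Two paths through a common neuron can exchange their final segments, so the path products satisfy quadratic identities. These identities appear as integer relations among the pairwise products of the outputs. We show that those relations encode the whole network.

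\subsection*{Identifiability in deep networks}

Global results for deep ReLU networks have relied on the surfaces along which the function bends \cite{RK,PL,BBM,GLR}. Grillo and Mont\'ufar \cite{GM} obtain in this way an open set of identifiable parameters in every architecture with input and hidden widths at least two. The generic fibers of three-layer bottleneck architectures are described in \cite{GGM}. These results use the function on a set with nonempty interior. For a prescribed finite sample, Bona-Pellissier, Malgouyres and Bachoc \cite{BMB} give rank conditions for local identifiability. Xia and Xu \cite{XX} construct globally identifying samples for one hidden layer. Theorem~\ref{th:ident} gives a rank condition for global identifiability from a prescribed finite sample, at any depth.

\subsection*{Reconstruction algorithms}

Adaptive queries can locate the bends of the function \cite{RK,CJM}, with polynomial guarantees for one hidden layer \cite{CKMq} and, under further assumptions, for two \cite{DG}. From random examples, polynomial-time recovery is known for non-degenerate networks with one hidden layer and Gaussian inputs \cite{BJW,ATV}. The algorithm of \cite{CKM} allows any depth but is exponential in the size of the network. Daniely, Srebro and Vardi show that smoothing the weights does not by itself make deep networks learnable, under a cryptographic assumption \cite{DSVa}. They also learn bias-free random networks of fixed depth to error $\epsilon$, in time $(\text{size})^{\mathrm{poly}(1/\epsilon)}$ \cite{DSVb}. We know of no published polynomial-time algorithm that recovers the parameters of dense ReLU networks with two or more hidden layers from non-adaptive samples. Ours does so at the price of requiring very accurate outputs.

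\subsection*{Origins of the tools}

Lattice reduction \cite{LLL} has been used to solve noiseless inference problems, including subset sum \cite{Frieze}, discrete regression \cite{GKZ} and the learning of one periodic neuron \cite{SZB}. Closest in spirit is the work of Connelly, Gortler and Theran \cite{CGT}, who recover a graph from the integer relations among generic edge lengths. Splitting a vector space by means of an algebra of endomorphisms is a standard device in the learning of arithmetic circuits, see \cite{GKS}. Our study of random networks uses the rescaling of Barthe and Forster \cite{Barthe,Forster} and the propagation of correlations through random layers \cite{DFS}.

\medskip

Section~\ref{sec:main} states the results. Section~\ref{sec:relations} shows that the outputs reveal the quadratic relations of the embedding. Section~\ref{sec:decoding} recovers the network from these relations, and Section~\ref{sec:random} treats random networks. Three auxiliary estimates are proved in the appendices.

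\section{General setting and main results}\label{sec:main}

An architecture is a list of layers $N_0,\dots,N_L$, $L\ge2$, of widths $n_\ell=|N_\ell|$. We set $d=n_0$. A parameter $\theta$ gives a weight $w_{\mu\nu}$ to each pair $(\mu,\nu)\in N_{\ell-1}\times N_\ell$, and a bias $b_\nu$ to each neuron outside $N_0$. The pre-activation $z_\nu(\theta,x)$ is $b_\nu+\sum_\mu w_{\mu\nu}x_\mu$ in layer $1$, and $b_\nu+\sum_\mu w_{\mu\nu}\ReLU(z_\mu(\theta,x))$ in the later layers. The realization is $\realiz{\theta}(x)=(z_\eta(\theta,x))_{\eta\in N_L}$. The activation of a hidden neuron is $a_\nu=\mathbf 1_{z_\nu>0}$.

To rescale a hidden neuron is to multiply its bias and incoming weights by some $\lambda>0$ and to divide its outgoing weights by $\lambda$. We write $\theta\sim_{PS}\theta'$ when the two parameters differ by rescalings and by permutations within hidden layers. As in \cite{SG}, $\theta$ is \emph{PS-identifiable from $X\subseteq\RR^d$} if every $\theta'$ on the same architecture with $\realiz{\theta'}=\realiz{\theta}$ on $X$ satisfies $\theta'\sim_{PS}\theta$. Nothing else is assumed on $\theta'$.

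We call an architecture \emph{regular} if $n_1\ge3$ and $n_\ell\ge2$ for $2\le\ell\le L-1$.

\subsection{The embedding and the rank condition}

Let $\paths_\ell$ be the set of paths $q=(\nu_\ell,\dots,\nu_L)$ with $\nu_j\in N_j$, and let $\paths=\bigcup_{\ell=0}^L\paths_\ell$. For $\mu\in N_{\ell-1}$, we denote by $\mu q$ the path obtained by putting $\mu$ in front of $q$. Let $\pi_q$ be the product of the weights along $q$, with $\pi_q=1$ if $\ell=L$. The embedding of \cite{SG} is $\Phi=(\Phi_q)_{q\in\paths}$, where
\[
\Phi_q=\pi_q\quad\text{if }\ell=0,\qquad\qquad \Phi_q=b_{\nu_\ell}\pi_q\quad\text{if }\ell\ge1 .
\]
Define vectors $c_\ell=c_\ell(\theta,x)\in\RR^{r_\ell}$ by
\begin{equation}\label{eq:c}
c_1=(x,1),\qquad c_{\ell+1}=\big((a_\mu c_\ell)_{\mu\in N_\ell},\,1\big),
\end{equation}
so that $r_1=d+1$ and $r_{\ell+1}=n_\ell r_\ell+1$. The coordinates of $c_L$ correspond to the paths that end at a given output neuron $\eta$, and $|\paths|=n_Lr_L$. Since $\ReLU(z_\mu)=a_\mu z_\mu$, an induction on the layers gives, for every $x$,
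\begin{equation}\label{eq:realization}
\realiz{\theta}(x)_\eta=\big\langle c_L(\theta,x),\ (\Phi_p(\theta))_{p\text{ ending at }\eta}\big\rangle .
\end{equation}

Let $\mathcal X_\theta$ be the open set of inputs at which no hidden pre-activation vanishes. Equivalently, the activations are locally constant in $(\theta,x)$ there. The space $\Vs(\theta)\subseteq\RR^{\paths}$ is the common kernel of the linear forms \eqref{eq:realization} for $x\in\mathcal X_\theta$. By \cite{SG}, it is trivial exactly when the \emph{activation space} is full. This means that the function $1$ and the products $a_{\nu_\ell}\cdots a_{\nu_{L-1}}$, for $1\le \ell\le L-1$ and $\nu_j\in N_j$, are linearly independent on $\mathcal X_\theta$.

\begin{definition}\label{def:complete}
A set $X\subseteq\RR^d$ is \emph{complete} for $\theta$ if the vectors $c_L(\theta,x)$, $x\in X$, span $\RR^{r_L}$. It is \emph{doubly complete} if the function $1$ and the coordinates of the vectors
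\[
\Big(\prod_{\mu\in T}a_\mu\Big)c_{L-1},\qquad T\subseteq N_{L-1},\quad 1\le|T|\le2,
\]
are linearly independent as functions on $X$. It is \emph{rich} if either $n_L\ge2$ and $X$ is complete, or $n_L=1$, $L\ge3$ and $X$ is doubly complete.
\end{definition}

Thus $\Vs(\theta)=\{0\}$ if and only if $\mathcal X_\theta$ is complete. A doubly complete set is complete.

\subsection{Strengthening irreducibility}

In \cite{SG}, $\theta$ is irreducible if the matrix $(\sum_{\nu\in T}w_{\mu\nu}w_{\nu\kappa})_{\mu,\kappa}$ is nonzero for every nonempty subset $T$ of a hidden layer. This is too weak for deep networks.

\begin{example}\label{ex:clamp}
For all $t\in\RR$,
\[
1-\ReLU(1-\ReLU(t))=\ReLU(1-\ReLU(1-t)).
\]
Applied coordinatewise on $\RR^n$, the two sides define parameters $\theta,\theta'$ with widths $(n,n,n,n)$. Their output biases differ, so $\theta$ is not PS-identifiable from $\RR^n$. Its weight matrices are $\pm\Id$, so it is irreducible. Its activations are $a_i=\mathbf 1_{x_i>0}$ and $a'_j=\mathbf 1_{x_j<1}$. The functions $1,a_i,a'_i$ of $x_i$ are independent, and $a_ia'_i=a_i+a'_i-1$. Hence the functions $1$, $a'_j$, $a_ia'_j$ are independent, and $\Vs(\theta)=\{0\}$.

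For $n=1$, the same identity applies to every parameter near $\theta$, after affine changes of the input and of the output. Some assumption on the widths is therefore also needed.
\end{example}

Irreducibility forbids certain sums of path products from vanishing. We forbid all accidental quadratic relations with bounded integer coefficients.

\begin{definition}\label{def:irred}
Let $\mathcal F_H$ be the finite set of \emph{nonzero} polynomials in the weights and biases of the form
\[
F=\sum_{p,p'\in\paths}u_{pp'}\Phi_p\Phi_{p'},\qquad u_{pp'}\in\ZZ,\quad \sum|u_{pp'}|\le H .
\]
A parameter $\theta$ is \emph{$H$-irreducible} if $F(\theta)\ne0$ for all $F\in\mathcal F_H$. It is \emph{$(H,\delta)$-irreducible} if $|F(\theta)|\ge\delta$ for all $F\in\mathcal F_H$. It is \emph{strongly irreducible} if it is $H$-irreducible for every $H$.
\end{definition}

The polynomial $\sum_{\nu\in T}w_{\mu\nu}w_{\nu\kappa}$ divides a sum of $|T|$ coordinates of $\Phi$. So $H$-irreducibility implies irreducibility once $H$ is at least the largest width. Almost every parameter is strongly irreducible. The following quantitative version is proved in Appendix~\ref{app:smooth}.

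\begin{lemma}\label{lem:smooth}
Let the entries of $\theta$ be independent, with densities bounded by $\kappa\ge1$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, $\theta$ is $(H,\delta)$-irreducible for
\[
\delta=\Big(\frac{\epsilon}{4L\kappa\,(2H+1)^{|\paths|^2}}\Big)^{2L}.
\]
\end{lemma}

Note that $\log(1/\delta)$ is polynomial in $|\paths|$, $\log H$ and $\log(\kappa/\epsilon)$. The lemma covers fully random parameters, as well as exponentially small random perturbations of an arbitrary parameter.

\subsection{Identifiability and reconstruction at any depth}

Given a finite set $X\subset\QQ^d$, let $D$ be the least common denominator of its coordinates. Let $B$ be the least integer $B\ge\max(2,D)$ such that $DX\subseteq[-B,B]^d$. We set
\[
m=n_L|X|,\qquad H(X)=(mB)^{4m^2}.
\]

\begin{theorem}\label{th:ident}
Consider a parameter $\theta$ on a regular architecture of any depth, and a finite set $X\subset\QQ^d$. Assume that $X$ is rich for $\theta$ and that $\theta$ is $H(X)$-irreducible. Then:
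\begin{enumerate}[a)]
\item $\theta$ is PS-identifiable from $X$;
\item every ReLU network, of any depth and widths, that agrees with $\realiz{\theta}$ on $X$ has at least $|\paths|$ paths.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:V}
Consider a regular architecture with $n_L\ge2$. If $\Vs(\theta)=\{0\}$ and $\theta$ is strongly irreducible, then $\theta$ is PS-identifiable from a set of $r_L$ points.
\end{corollary}
\begin{proof}
The map $c_L(\theta,\cdot)$ is continuous on the open set $\mathcal X_\theta$, and its values span $\RR^{r_L}$. So its values at some $r_L$ rational points form a basis.
\end{proof}

\begin{theorem}\label{th:algo}
There is a deterministic algorithm with the following property. Let $\theta$ and $X$ be as in Theorem~\ref{th:ident}, with $\theta$ being $(H(X),\delta)$-irreducible for some power of two $\delta<1$. Let $t\ge1$ be an integer, and put
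\[
s=m+\log B+\log(1/\delta)+\log\big(2+\max_{x\in X}\|\realiz{\theta}(x)\|_\infty\big)+t .
\]
The algorithm receives $X$, $\delta$, $t$, and the values of $\realiz{\theta}$ on $X$ up to an error $2^{-\mathrm{poly}(s)}$. In $\mathrm{poly}(s)$ bit operations, it returns the depth, the widths, and the entries of a parameter $\tilde\theta\sim_{PS}\theta$ up to an error $2^{-t}$. The two polynomials are universal; in particular they do not depend on the depth.
\end{theorem}

The algorithm in fact finds exact formulas. Up to a sign that it determines, each entry of $\tilde\theta$ is $1$, a rational combination of the outputs, or a quotient of two such combinations. In both theorems, $X$ is allowed to depend on $\theta$.

\subsection{Random networks}

We call $\theta$ \emph{Gaussian} if its entries are independent centered normal variables, with variance $2/n_{\ell-1}$ for the weights of layer $\ell$ and variance $\beta^2$ for the biases, where $0<\beta\le1$. A family of vectors is \emph{$\gamma$-separated} if each has norm at least $\gamma$, and any two of them satisfy $|\langle u,v\rangle|\le(1-\gamma)\|u\|\|v\|$. An affine basis of $\RR^d$ is a set of $d+1$ affinely independent points.

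\begin{theorem}\label{th:random}
For every $L\ge2$ and $0<\gamma<1$ there is a constant $C$ such that the following holds. Let $0<\epsilon<1/2$, let $n\ge2$ bound all the widths, and assume that $n_\ell\ge C\log(n/\epsilon)$ for $1\le\ell\le L-2$. Let $X\subset\RR^d$ be a finite set that contains at least $(n/\epsilon)^C$ disjoint affine bases, with $X/\sqrt d$ being $\gamma$-separated. If $\theta$ is Gaussian then, with probability at least $1-\epsilon$, the set $X$ is doubly complete for $\theta$ and $\Vs(\theta)=\{0\}$.
\end{theorem}

\begin{corollary}\label{cor:random}
In Theorem~\ref{th:random}, assume also that $X\subset\QQ^d$, that the architecture is regular and that $(L,n_L)\ne(2,1)$. With probability at least $1-3\epsilon$, the parameter $\theta$ is PS-identifiable from $X$, and the algorithm of Theorem~\ref{th:algo} recovers it in time polynomial in $|X|$, $\log B$, $\log(1/\beta)$ and $t$.
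\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:ident}--\ref{th:random} with Lemma~\ref{lem:smooth} for $\kappa=\max(\sqrt n,1/\beta)$. The size of the outputs is controlled by Markov's inequality, since $\EE\,\realiz{\theta}(x)_\eta^2=2\|x\|^2/d+L\beta^2\le2B^2+L$.
\end{proof}

\begin{example}[Uniform Boolean inputs]\label{ex:cube}
Take $\gamma=1/2$ and $k=\lceil(n/\epsilon)^C\rceil$, and draw $N=\lceil4(d+1)k/\epsilon\rceil$ independent uniform points of $\{-1,1\}^d$. A proper affine subspace contains at most half of the cube. So collecting $k$ successive affine bases takes at most $2(d+1)k$ draws on average, and $N$ draws suffice with probability at least $1-\epsilon/2$. By Hoeffding's inequality, separation fails with probability at most $N^2e^{-d/8}$. This is at most $\epsilon/2$ when $d\ge C'\log(n/\epsilon)$, for some $C'=C'(L)$.

Hence, for each fixed $L\ge3$, Gaussian networks whose input and hidden widths lie between a large multiple of $\log(n/\epsilon)$ and $n$ can be reconstructed in polynomial time from uniform Boolean examples.
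\end{example}

\subsection{Discussion}

\subsubsection*{Sample size and depth.}
A complete set has at least $r_L\ge(d+1)n_1\cdots n_{L-1}$ points. The algorithm is polynomial in the size of its data at every depth, but it is polynomial in the widths only at fixed depth. The same count gives a depth separation for exact representation. By Theorem~\ref{th:ident}-b, a network of depth $L'$ and hidden widths at most $n'$ that fits the data must satisfy $(n'+1)^{L'-1}\ge n_1\cdots n_{L-1}$, whatever its real weights. By Example~\ref{ex:cube}, this applies to random networks on the Boolean cube.

\subsubsection*{Precision.}
The polynomials in Theorem~\ref{th:algo} have high degree, and we do not propose the algorithm for practical use. It tolerates only exponentially small errors on the outputs. Networks without biases, and networks whose weights have few bits, are not $H(X)$-irreducible.

\subsubsection*{What is not proved.}
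Question (1) is asked in \cite{SG} as an equivalence. We prove sufficiency, and we do not claim that our conditions are necessary. For deep networks with one output, we do not know whether completeness can replace double completeness.

\section{Quadratic relations of the embedding}\label{sec:relations}

In this section and the next, the symbols $w_{\mu\nu}$ and $b_\nu$ are indeterminates, and $\ring$ is the ring of polynomials in them over $\QQ$. The value of $F\in\ring$ at a parameter is written $F(\theta)$. Vector spaces and tensor products are over $\QQ$, and $X\subset\QQ^d$ is finite.

\subsection{Formal outputs}

For $\nu\in N_1$, let $Z_\nu\subset\ring$ be the span of $b_\nu$ and of the $w_{\mu\nu}$, $\mu\in N_0$. For $\nu\in N_\ell$ with $\ell\ge2$, let
\[
Z_\nu^0=\bigoplus_{\mu\in N_{\ell-1}}w_{\mu\nu}Z_\mu,\qquad Z_\nu=\QQ b_\nu\oplus Z_\nu^0 .
\]
Each $Z_\nu$ has a basis of $r_\ell\ge2$ monomials. For a path $q\in\paths_\ell$ starting at $\nu$, with $\ell\ge1$, set $S_q=\pi_qZ_\nu$. This is the span of the $\Phi_p$ such that $q$ is a final segment of $p$. If $\ell\ge2$, then
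\[
S_q=\QQ\Phi_q\oplus S_q^0,\qquad\text{where}\quad S_q^0=\pi_qZ_\nu^0=\bigoplus_{\mu\in N_{\ell-1}}S_{\mu q}.
\]
The span of all the $\Phi_p$ is $M=\bigoplus_{\eta\in N_L}Z_\eta$. It has dimension $|\paths|$.

Fix $\theta$. The \emph{formal output} $f_\eta(x)\in Z_\eta$ is the right-hand side of \eqref{eq:realization}, with the numbers $\Phi_p(\theta)$ replaced by the monomials $\Phi_p$. The coefficients $c_L(\theta,x)$ are kept as numbers. For a path $q$ ending at $\eta$, let $f_q(x)$ be the sum of the terms of $f_\eta(x)$ that lie in $S_q$. Let $\alpha_q(x)$ be the product of the activations of the hidden neurons on $q$, and let $X_q=\{x\in X:\alpha_q(x)=1\}$. The next properties follow directly from \eqref{eq:c}.

\begin{fact}\label{fact:formal}
Let $q\in\paths_\ell$ start at $\nu$, with $\ell\ge1$.
\begin{enumerate}[a)]
\item We have $X_q=\{x\in X:f_q(x)\ne0\}$, and
\[
f_q(x)=\begin{cases}
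\alpha_q(x)\big(\Phi_q+\sum_{\mu\in N_0}x_\mu\Phi_{\mu q}\big)&\text{if }\ell=1,\\
\alpha_q(x)\Phi_q+\sum_{\mu\in N_{\ell-1}}f_{\mu q}(x)&\text{if }\ell\ge2 .
\end{cases}
\]
\item The value of $f_q(x)$ at $\theta$ is $\alpha_q(x)\pi_q(\theta)z_\nu(\theta,x)$.
\item $X$ is complete if and only if the formal outputs span $M$. In that case the $f_q(x)$, $x\in X_q$, span $S_q$.
\end{enumerate}
\end{fact}

Let $I=X\times N_L$, so that $|I|=m$. For $i=(x,\eta)$, write $f_i=f_\eta(x)$ and $y_i=f_i(\theta)=\realiz{\theta}(x)_\eta$. The central object is the space of \emph{formal quadratic relations}
\[
\rel(\theta,X)=\Big\{v\in\QQ^{I\times I}:\ \sum_{i,j}v_{ij}f_if_j=0\text{ in }\ring\Big\}.
\]
It determines the space $\lin(\theta,X)=\{u\in\QQ^I:\sum_iu_if_i=0\}$ of linear relations. Indeed, each $f_j$ is nonzero and $\ring$ is a domain, so $u\in\lin$ if and only if $u\otimes e_j\in\rel$.

\subsection{The outputs determine the formal relations}

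A formal relation is also a relation among the numbers $y_iy_j$. Irreducibility gives the converse for short integer vectors. Put
\[
H_0=m(mB)^{2m^2},\qquad H_1=2^{m^2}mH_0 .
\]
A complete set has $m\ge r_L\ge3$, and then
\begin{equation}\label{eq:heights}
m(mB)^2H_1\le(mB)^{3m^2+5}\le H(X).
\end{equation}

\begin{lemma}\label{lem:short}
Let $\theta$ be a parameter on any architecture, and assume $m\ge\max(3,r_L)$.
\begin{enumerate}[a)]
\item $\rel(\theta,X)$ has a basis of integer vectors of Euclidean norm at most $H_0$.
\item If $\theta$ is $(H(X),\delta)$-irreducible, then every integer vector $v\notin\rel(\theta,X)$ of norm at most $H_1$ satisfies $D^2|\sum v_{ij}y_iy_j|\ge\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $Df_i$ is an integer combination of the $\Phi_p$ with coefficients of $\ell^1$ norm at most $mB$. Hence the matrix of $v\mapsto D^2\sum v_{ij}f_if_j$ in the monomial basis has $m^2$ integer columns, each of norm at most $(mB)^2$. By Hadamard's inequality, its minors are at most $(mB)^{2m^2}$ in absolute value. Cramer's rule gives a). For b), we have $\|v\|_1\le mH_1$. By \eqref{eq:heights}, the nonzero polynomial $D^2\sum v_{ij}f_if_j$ belongs to $\mathcal F_{H(X)}$.
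\end{proof}

The next lemma is the reason why no assumption on competing parameters is needed.

\begin{lemma}\label{lem:transfer}
Assume that $X$ is complete for $\theta$ and that $\theta$ is $H(X)$-irreducible. Let $\theta'$ be a parameter on an architecture with at most $|\paths|$ paths, such that $\realiz{\theta'}=\realiz{\theta}$ on $X$. Then this architecture has exactly $|\paths|$ paths, and $X$ is complete for $\theta'$. If the two architectures are equal, then $\rel(\theta',X)=\rel(\theta,X)$.
\end{lemma}
\begin{proof}
Completeness gives $|\paths|\le m$, so Lemma~\ref{lem:short}-a applies to $\theta'$. Each vector $v$ of the resulting basis satisfies $\sum v_{ij}y_iy_j=0$, because the two networks have the same outputs. By Lemma~\ref{lem:short}-b, $v\in\rel(\theta,X)$. Thus $\rel(\theta',X)\subseteq\rel(\theta,X)$, and so $\lin(\theta',X)\subseteq\lin(\theta,X)$.

The formal outputs of $\theta'$ therefore span a space of dimension at least $|\paths|$. This proves the first two claims. If the architectures are equal, both spaces of quadratic relations have codimension $\dim\linspan{\Phi_p\Phi_{p'}:p,p'\in\paths}$, so the inclusion is an equality.
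\end{proof}

\subsection{Computing the formal relations}

We use the following form of lattice reduction \cite[(1.12) and (1.26)]{LLL}. Given a basis of an integer lattice of rank $k$, one can compute in polynomial time another basis with this property: if the lattice has $j$ independent vectors of norm at most $R$, then the first $j$ basis vectors have norm at most $2^{(k-1)/2}R$.

\begin{lemma}\label{lem:LLL}
From the input of Theorem~\ref{th:algo}, a basis of $\rel=\rel(\theta,X)$ can be computed in time $\mathrm{poly}(s)$.
\end{lemma}
\begin{proof}
Write $H=H(X)$. The given precision lets us compute integers $Y_{ij}$ with $|Y_{ij}-(H/\delta)D^2y_iy_j|\le1$. We reduce the lattice
\[
\{(v,\langle v,Y\rangle):v\in\ZZ^{I\times I}\},
\]
which has rank $m^2$. If $v\in\rel$, then $|\langle v,Y\rangle|\le\|v\|_1\le m\|v\|$. By Lemma~\ref{lem:short}-a, the lattice has $\dim\rel$ independent vectors of norm at most $2mH_0$. So the first $\dim\rel$ reduced vectors have norm at most $H_1$.

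Conversely, if a lattice vector $(v,\langle v,Y\rangle)$ has norm at most $H_1$, then
\[
D^2\Big|\sum v_{ij}y_iy_j\Big|\le\frac{\delta}{H}(H_1+mH_1)<\delta
\]
by \eqref{eq:heights}. Hence $v\in\rel$ by Lemma~\ref{lem:short}-b. The reduced vectors of norm at most $H_1$ therefore give a basis of $\rel$.
\end{proof}

\section{Recovering the network from its relations}\label{sec:decoding}

Let $X$ be complete. Knowing $\rel$, we can compute in $M\simeq\QQ^I/\lin$, and we know the kernel of the multiplication map $M\otimes M\to\ring$. We do not yet know which elements of $M$ are the monomials. The main result of this section finds them.

\begin{theorem}\label{th:decode}
Let $X$ be rich for a parameter $\theta$ on a regular architecture. From $X$ and $\rel=\rel(\theta,X)$ alone, a deterministic polynomial-time algorithm computes the architecture and, for some numbering of the hidden neurons, expresses every $\Phi_p$ and every $f_q(x)$ as a rational combination of the $f_i$.

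The same expressions hold, for a suitable numbering, for every $\theta'$ on this architecture such that $X$ is complete for $\theta'$ and $\rel(\theta',X)=\rel$.
\end{theorem}

\subsection{Splitting one layer}

The \emph{support} of a subspace $K\subseteq S\otimes S'$ is the smallest subspace $S^0\subseteq S$ such that $K\subseteq S^0\otimes S'$. Consider the algebra
\[
\mathcal A(K)=\{A\in\mathrm{End}(S^0):(A\otimes\Id)K\subseteq K\}.
\]
We say that $K$ \emph{splits} $S^0$ into $U_1\oplus\dots\oplus U_k$ if $\mathcal A(K)$ consists exactly of the maps that act by a scalar on each $U_j$. The unordered list of the $U_j$ can then be computed from $K$ in polynomial time. Indeed, $S^0$ and $\mathcal A(K)$ are obtained by linear algebra. The $U_j$ are the common eigenspaces of a basis of $\mathcal A(K)$, and all eigenvalues are rational.

\begin{lemma}\label{lem:split}
Let $q,q'\in\paths_\ell$, $\ell\ge2$, start at distinct neurons. The kernel of the multiplication map $S_q\otimes S_{q'}\to\ring$ has support $S_q^0$, and splits it into the spaces $S_{\mu q}$, $\mu\in N_{\ell-1}$.
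\end{lemma}
\begin{proof}
After dividing by $\pi_q$ and $\pi_{q'}$, we may consider the kernel $K$ of $Z_\nu\otimes Z_{\nu'}\to\ring$, with $\nu\ne\nu'$. The variables $b_\nu,w_{\mu\nu},b_{\nu'},w_{\mu\nu'}$ are distinct, and they occur in no $Z_\kappa$ with $\kappa\in N_{\ell-1}$. Sorting the terms according to these variables gives
\begin{equation}\label{eq:graded}
K=\bigoplus_{\mu,\mu'\in N_{\ell-1}}(w_{\mu\nu}\otimes w_{\mu'\nu'})K_{\mu\mu'},\qquad K_{\mu\mu'}=\ker(Z_\mu\otimes Z_{\mu'}\to\ring).
\end{equation}
No term involves $b_\nu$ or $b_{\nu'}$, because multiplication by a nonzero polynomial is injective. The space $K_{\mu\mu}$ contains $u\otimes u'-u'\otimes u$ for all $u,u'\in Z_\mu$. Since $\dim Z_\mu\ge2$, the support of $K$ is $Z_\nu^0$. By \eqref{eq:graded}, a map that is scalar on each $w_{\mu\nu}Z_\mu$ belongs to $\mathcal A(K)$.

Conversely, let $A\in\mathcal A(K)$. Write $A(w_{\mu\nu}u)=\sum_\kappa w_{\kappa\nu}A_{\kappa\mu}(u)$, with linear maps $A_{\kappa\mu}:Z_\mu\to Z_\kappa$. Apply $A\otimes\Id$ to the element of $K$ given by $u\otimes b_\mu-b_\mu\otimes u\in K_{\mu\mu}$. By \eqref{eq:graded},
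\begin{equation}\label{eq:divide}
A_{\kappa\mu}(u)\,b_\mu=A_{\kappa\mu}(b_\mu)\,u\qquad\text{for all }u\in Z_\mu .
\end{equation}
Take for $u$ a basis monomial other than $b_\mu$. It does not contain the variable $b_\mu$, so $b_\mu$ divides $A_{\kappa\mu}(b_\mu)$. If $\kappa\ne\mu$, this variable does not occur in $Z_\kappa$, so $A_{\kappa\mu}(b_\mu)=0$. If $\kappa=\mu$, then $A_{\mu\mu}(b_\mu)\in\QQ b_\mu$. By \eqref{eq:divide}, $A_{\kappa\mu}$ is zero in the first case and scalar in the second.
\end{proof}

\subsection{The last layer of a scalar-valued network}

Lemma~\ref{lem:split} needs two neurons in a layer. When there is one output, we use instead the fact that activations take only the values $0$ and $1$. This is the only place where double completeness is used.

\begin{lemma}\label{lem:scalar}
In the setting of Theorem~\ref{th:decode}, let $N_L=\{\eta\}$. The unordered list of the spaces $S_{(\mu,\eta)}\subseteq\QQ^I/\lin$, $\mu\in N_{L-1}$, can be computed from $\rel$ in polynomial time. It is the same for $\theta$ and for every $\theta'$ as in that theorem.
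\end{lemma}
\begin{proof}
Send a linear form $\lambda$ on $M$ to the function $x\mapsto\lambda(f_\eta(x))$. By completeness, this identifies $M^*$ with the known space $U=\lin^\perp\subseteq\QQ^X$. The basis dual to the monomials becomes the list of coordinates of $c_L$. Hence
\[
U=\QQ1\oplus\bigoplus_{\mu\in N_{L-1}}U_\mu,\qquad U_\mu=a_\mu\mathcal C,
\]
where $\mathcal C\ni1$ is the span of the coordinates of $c_{L-1}$, and $\dim U_\mu=r_{L-1}\ge2$. The space $S_{(\mu,\eta)}$ is the annihilator of $1$ and of all $U_{\mu'}$ with $\mu'\ne\mu$. So it suffices to find the $U_\mu$.

{\bf 1) The span of the last activations.} Let $K$ be the space of symmetric tensors in the kernel of $M\otimes M\to\ring$. The basis monomials of $M$ are of three kinds: $b_\eta$; the $w_{\mu\eta}b_\mu$; and the $w_{\mu\eta}w_{\kappa\mu}u$, where $\kappa\in N_{L-2}$ and $u$ is a basis monomial of $Z_\kappa$.

Each monomial of the first two kinds contains a variable that occurs in no other basis monomial. So its product with a basis monomial determines the unordered pair of factors, and it appears in no element of $K$. On the other hand, for $\mu\ne\mu'$ and $u\ne u'$, the identity
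\[
(w_{\mu\eta}w_{\kappa\mu}u)(w_{\mu'\eta}w_{\kappa\mu'}u')=(w_{\mu\eta}w_{\kappa\mu}u')(w_{\mu'\eta}w_{\kappa\mu'}u)
\]
gives an element of $K$ whose support is spanned by these four distinct monomials. The support of $K$ is therefore the span of the monomials of the third kind. Its annihilator is $U_\circ=\linspan{1,a_\mu:\mu\in N_{L-1}}$, which is thus known. This step uses only completeness.

{\bf 2) The last activations, up to complement.} Let $\bar U=U_\circ/\QQ1$. Pointwise multiplication induces a linear map from the symmetric tensors on $\bar U$ to $\QQ^X/U_\circ$. We have $a_\mu^2=a_\mu$, and by double completeness the products $a_\mu a_{\mu'}$, over unordered pairs $\mu\ne\mu'$, are independent modulo $U_\circ$. So the kernel of this map is $K'=\linspan{\bar a_\mu\otimes\bar a_\mu:\mu\in N_{L-1}}$. It splits $\bar U$ into the lines $\QQ\bar a_\mu$. Above each line lie exactly two nonconstant $\{0,1\}$-valued functions, namely $a_\mu$ and $1-a_\mu$.

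{\bf 3) The spaces $U_\mu$.} Let $u=c+\sum_{\mu'}a_{\mu'}h_{\mu'}\in U$, with $c\in\QQ$ and $h_{\mu'}\in\mathcal C$. Then
\[
(1-a_\mu)u=c-ca_\mu+\sum_{\mu'\ne\mu}(a_{\mu'}-a_\mu a_{\mu'})h_{\mu'},\qquad
a_\mu u=a_\mu(c+h_\mu)+\sum_{\mu'\ne\mu}a_\mu a_{\mu'}h_{\mu'} .
\]
By double completeness, the elements of $U$ that vanish on $\{a_\mu=0\}$ form the space $U_\mu$. Those that vanish on $\{a_\mu=1\}$ form the line $\QQ(1-a_\mu)$. We compute both spaces and keep the larger one.

{\bf 4) Another parameter.} The parameter $\theta'$ has the same $U$, and by 1) the same $U_\circ$. Each of its last hidden activations $a'$ is a nonconstant $\{0,1\}$-valued element of $U_\circ$. Thus $\bar a'\otimes\bar a'\in K'$, which forces $a'\in\{a_\mu,1-a_\mu\}$ for some $\mu$. The summand of $U$ attached to $a'$ has dimension $r_{L-1}\ge2$ and vanishes on $\{a'=0\}$. By 3), $a'=a_\mu$ and this summand is $U_\mu$.
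\end{proof}

\subsection{Proof of Theorem~\ref{th:decode}: from relations to paths}

The algorithm sees only $X$ and $\rel$. Apart from Lemma~\ref{lem:scalar}, the analysis below uses only completeness. It therefore applies to $\theta'$ as well as to $\theta$.

{\bf Step 1: the tree of paths.} For each output neuron $\eta$, the space $S_{(\eta)}$ is the span of the $f_\eta(x)$. We split it by Lemma~\ref{lem:split} if $n_L\ge2$, and by Lemma~\ref{lem:scalar} otherwise. Each split produces at least two spaces $S_{\mu q}$, and their paths start at distinct neurons. So Lemma~\ref{lem:split} can be applied to them in turn. We stop when the spaces have dimension $d+1$, which happens exactly at layer $1$.

This gives the depth, the widths, and the spaces $S_q$ and $S_q^0$, arranged in one tree per output. At this point we do not know which nodes of these trees start at the same neuron.

{\bf Step 2: the components $f_q$.} We go down the trees, starting from the known $f_\eta$. Assume that $f_q$, hence also $X_q$, is known for some $q\in\paths_\ell$ with $\ell\ge2$. Consider a child $\mu q$. For $x_0,x\in X_q$, Fact~\ref{fact:formal} shows that $f_q(x)-f_q(x_0)$ lies in $S_q^0$, and that its component in $S_{\mu q}$ is
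\[
g(x)=f_{\mu q}(x)-f_{\mu q}(x_0).
\]
So $g$ can be computed for each choice of $x_0$. If $x_0\notin X_{\mu q}$, then $f_{\mu q}$ equals $g$ on $X_q$ and vanishes elsewhere. Such a point $x_0\in X_q$ exists: otherwise $\Phi_q$ and $\Phi_{\mu q}$ would have equal coefficients in every $f_q(x)$, contrary to Fact~\ref{fact:formal}-c. It remains to recognize such a point.

\emph{Case $\ell\ge3$.} We accept $x_0$ if, for all $x\in X_q$, $g(x)\in S_{\mu q}^0$ implies $g(x)=0$. Modulo $S^0_{\mu q}$ we have $f_{\mu q}(x)\equiv\alpha_{\mu q}(x)\Phi_{\mu q}$, so every $x_0\notin X_{\mu q}$ is accepted. If some $x_0\in X_{\mu q}$ were accepted, $f_{\mu q}$ would be constant on $X_{\mu q}$. This is impossible, since its values span a space of dimension at least $2$.

\emph{Case $\ell=2$.} We accept $x_0$ if, on $\{x\in X_q:g(x)\ne0\}$, the map $g$ is injective and agrees with an affine map $\QQ^d\to S_{\mu q}$. By Fact~\ref{fact:formal}-a, every $x_0\notin X_{\mu q}$ is accepted.

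Suppose that some $x_0\in X_{\mu q}$ is accepted. Then $g$ vanishes only at $x_0$. It is constant on the nonempty set $X_q\setminus X_{\mu q}$, so by injectivity this set is a single point $x_1$. The coefficient of $\Phi_{\mu q}$ in the affine map is an affine function $h$, with $h(x_1)=-1$ and $h=0$ on $X_q\setminus\{x_0,x_1\}$. Thus the $n_1\ge3$ functions $\alpha_{\kappa q}h$, $\kappa\in N_1$, vanish on $X\setminus\{x_0,x_1\}$, and are linearly dependent. But $\alpha_{\kappa q}(x)h(x)$ is obtained by applying a nonzero linear form to the component of $f_q(x)$ in $S_{\kappa q}$. Since the $f_q(x)$ span $S_q$, these functions are linearly independent. This is a contradiction.

{\bf Step 3: the monomials.} If $q\in\paths_\ell$ with $\ell\ge2$, then $\Phi_q=f_q(x)-\sum_\mu f_{\mu q}(x)$ for any $x\in X_q$. If $q\in\paths_1$, then $X_q$ affinely spans $\QQ^d$, by Fact~\ref{fact:formal}. We read $\Phi_q$ and the $\Phi_{\mu q}$, $\mu\in N_0$, as the coefficients of the affine map that agrees with $f_q$ on $X_q$.

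{\bf Step 4: the neurons.} We label each node by its starting neuron, beginning at the input. The paths of $\paths_0$ were labelled in Step 3. Assume that those of $\paths_{\ell-1}$ are labelled, where $1\le\ell\le L-1$, and fix $\mu\in N_{\ell-1}$. If $q,q'\in\paths_\ell$ start at $\nu,\nu'$, then
\[
\Phi_{\mu q}\Phi_{q'}=\Phi_{\mu q'}\Phi_q
\iff w_{\mu\nu}b_{\nu'}=w_{\mu\nu'}b_\nu
\iff\nu=\nu' .
\]
The first equality can be tested with $\rel$. We number the resulting classes arbitrarily.

{\bf Complexity.} The trees have at most $|\paths|\le m$ nodes. We work in a basis of $M$ chosen among the $f_i$. Its matrix in the monomial basis has entries of bit length $O(\log B)$, so the $\Phi_p$ and the $f_q(x)$ have coordinates of polynomial bit length. Each $S_q$ and each $S_q^0$ is spanned by monomials. Its reduced echelon basis, which is what we store, therefore has polynomial bit length too. Hence the numbers do not grow along the recursion, and the total time is polynomial. \qed

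\subsection{Proof of Theorems~\ref{th:ident} and~\ref{th:algo}: from paths to parameters}

Since $\Phi_p^2\in\mathcal F_{H(X)}$, no $\Phi_p(\theta)$ vanishes, and so no entry of $\theta$ vanishes. For each hidden neuron $\nu$, choose a path $q$ starting at $\nu$ and a point $x\in X_q$. By Fact~\ref{fact:formal}-b, the value of $\Phi_qf_q(x)$ at $\theta$ is $\pi_q(\theta)^2b_\nu(\theta)z_\nu(\theta,x)$, and $z_\nu(\theta,x)>0$. So the sign of the bias of $\nu$ is
\begin{equation}\label{eq:sign}
\sigma_\nu=\mathtt{sign}\big((\Phi_qf_q(x))(\theta)\big).
\end{equation}
Put $\sigma_\mu=1$ for $\mu\in N_0$. Rescaling each hidden neuron $\nu$ by $1/|b_\nu(\theta)|$ gives a parameter $\tilde\theta\sim_{PS}\theta$. For $\nu$ hidden and $\eta\in N_L$, its entries are
\begin{equation}\label{eq:normal}
\tilde b_\nu=\sigma_\nu,\qquad
\tilde w_{\mu\nu}=\sigma_\mu\sigma_\nu\frac{\Phi_{\mu q}(\theta)}{\Phi_q(\theta)},\qquad
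\tilde w_{\mu\eta}=\sigma_\mu\Phi_{(\mu,\eta)}(\theta),\qquad
\tilde b_\eta=\Phi_{(\eta)}(\theta).
\end{equation}
Evaluating the expressions of Theorem~\ref{th:decode} at $\theta$ gives the values of all $\Phi_p$ and $f_q(x)$ as rational combinations of the outputs $y_i$.

\begin{proof}[Proof of Theorem~\ref{th:ident}]
Part b) is contained in Lemma~\ref{lem:transfer}. For a), let $\theta'$ be a parameter on the same architecture with the same outputs on $X$. By Lemma~\ref{lem:transfer}, $X$ is complete for $\theta'$ and $\rel(\theta',X)=\rel(\theta,X)$. By Theorem~\ref{th:decode}, after renumbering the hidden neurons, the two parameters have the same sets $X_q$ and give the same values to the $\Phi_p$ and the $f_q(x)$. Formulas \eqref{eq:sign} and \eqref{eq:normal} then apply to both and yield the same $\tilde\theta$. Hence $\theta'\sim_{PS}\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
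Compute $\rel$ by Lemma~\ref{lem:LLL}, apply Theorem~\ref{th:decode}, and evaluate \eqref{eq:sign} and \eqref{eq:normal}. The rational coefficients involved have polynomial bit length. Irreducibility gives $|\Phi_q(\theta)|\ge\sqrt\delta$ and $D\,|(\Phi_qf_q(x))(\theta)|\ge\delta$. So $\mathrm{poly}(s)$ correct bits of the outputs determine the signs, and give the entries of $\tilde\theta$ up to $2^{-t}$.
\end{proof}

\begin{remark}[Real inputs]
For a finite $X\subset\RR^d$, replace $\QQ$ by the countable field generated by the coordinates of $X$. Almost every $\theta$ is a root of no nonzero polynomial over this field. For such $\theta$, Lemma~\ref{lem:transfer} holds without any bound on heights, and the algebra of this section is unchanged. So, for any fixed finite $X\subset\RR^d$, the conclusions of Theorem~\ref{th:ident} hold for almost every $\theta$ for which $X$ is rich.
\end{remark}

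\section{Activation spaces of random networks}\label{sec:random}

By \eqref{eq:c}, one passes from $c_\ell$ to $c_{\ell+1}$ by multiplying with the indicators of random half-spaces. We show that these products are linearly independent by building an approximate dual family.

\subsection{Test functions supported on a half-line}

Let $h$ be square integrable for the standard Gaussian measure on $\RR^n$, with norm $\|h\|$ and orthonormal Hermite coefficients $\hat h_\alpha$. For $0<\rho<1$, put
\[
\|h\|_\rho^2=\sum_\alpha\rho^{|\alpha|}\hat h_\alpha^2 .
\]
This norm is at most $\|h\|$, and it is multiplicative on products of functions of disjoint variables. If $g,g'$ are jointly Gaussian standard vectors with $\EE\,g'g^\top=\rho'\Id$ and $|\rho'|\le\rho$, then
\begin{equation}\label{eq:mehler}
|\EE\,h(g)h(g')|=\Big|\sum_\alpha(\rho')^{|\alpha|}\hat h_\alpha^2\Big|\le\|h\|_\rho^2,
\end{equation}
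see \cite[Chapter 11]{OD}. In this norm, the constant function can be approximated from a half-line at polynomial cost. The proof is in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
For every $0<\rho<1$ there is $C_0>0$ such that, for each $0<\tau\le1/2$, some function $\varphi:\RR\to\RR$ vanishes on $(-\infty,0]$ and satisfies $\|\varphi-1\|_\rho\le\tau$ and $\|\varphi\|\le\tau^{-C_0}$.
\end{lemma}

\subsection{Adding one random layer}

\begin{lemma}\label{lem:layer}
For every $0<\rho<1$ there is $C_1$ such that the following holds for all $0<\epsilon<1$. Let $(c_i)$ be a finite family in $\RR^r$ that is a disjoint union of $k\ge(2nr/\epsilon)^{C_1}$ bases. Let $(\xi_i)$ be unit vectors, with the same index set, such that $|\langle\xi_i,\xi_j\rangle|\le\rho$ for $i\ne j$. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and set
\[
a_T(i)=\prod_{\mu\in T}\mathbf 1_{\langle g_\mu,\xi_i\rangle>0},\qquad T\subseteq\{1,\dots,n\},\quad 0\le|T|\le2 .
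\]
With probability at least $1-\epsilon$, the coordinates of all the vectors $a_T(i)c_i$ are linearly independent as functions of $i$.
\end{lemma}
\begin{proof}
{\bf 1) Rescaling.} The conclusion is unchanged if we multiply the $c_i$ by positive scalars and apply a common invertible matrix. Following \cite{Barthe,Forster}, consider
\[
\Psi(t)=\log\det\Sigma(t)-\frac1k\sum_it_i,\qquad\Sigma(t)=\sum_ie^{t_i}c_ic_i^\top .
\]
The matrix $\Sigma(t)$ dominates the partial sum over each of the $k$ bases. Averaging the resulting bounds on $\log\det\Sigma(t)$ shows that $\Psi$ is bounded below. So it has points with arbitrarily small gradient. Since $\partial_i\Psi=e^{t_i}c_i^\top\Sigma(t)^{-1}c_i-1/k$, replacing $c_i$ by $e^{t_i/2}\Sigma(t)^{-1/2}c_i$ at such a point gives
\[
\sum_ic_ic_i^\top=\Id,\qquad\|c_i\|^2\le2/k .
\]
Hence $\sum_{i,j}\langle c_i,c_j\rangle^2=r$ and $\sum_i\|c_i\|^4\le2r/k$. Put $\zeta_i=(\langle g_\mu,\xi_i\rangle)_{\mu\le n}$. By \eqref{eq:mehler}, every $h$ satisfies
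\begin{equation}\label{eq:second}
\EE\Big\|\sum_ih(\zeta_i)c_ic_i^\top\Big\|_F^2
=\sum_{i,j}\EE[h(\zeta_i)h(\zeta_j)]\,\langle c_i,c_j\rangle^2
\le r\Big(\|h\|_\rho^2+\frac{2\|h\|^2}{k}\Big).
\end{equation}

{\bf 2) The dual family.} Let $J\le2n^2$ be the number of sets $T$. Put $\lambda=(17J^2r/\epsilon)^{1/2}$ and $\tau=\lambda^{-3}$. Take $\varphi$ from Lemma~\ref{lem:test}, and set $\psi(t)=\varphi(t)-\varphi(-t)$. Then
\[
\psi(t)\mathbf 1_{t>0}=\varphi(t),\qquad\|\psi\|_\rho\le2\tau,\qquad\|\varphi\|_\rho\le2 .
\]
Define
\[
h_{TT'}(\zeta)=\prod_{\mu\in T}\psi(\zeta_\mu)\prod_{\mu\in T'}\mathbf 1_{\zeta_\mu>0},\qquad
\Gamma_{TT'}=\lambda^{|T|-|T'|}\sum_ih_{TT'}(\zeta_i)c_ic_i^\top .
\]
Suppose that $\sum_{T'}a_{T'}(i)\langle c_i,u_{T'}\rangle=0$ for all $i$. Then the block matrix $\Gamma=(\Gamma_{TT'})$ annihilates the vector $(\lambda^{|T'|}u_{T'})_{T'}$. So it suffices to show that $\Gamma$ is invertible.

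{\bf 3) Estimates.} Let $h=h_{TT'}-\mathbf 1_{T=T'}$. We have $\|h\|\le5\tau^{-2C_0}$, so $2\|h\|^2/k\le\tau^2$ if $C_1$ is large enough. There are three cases.
\begin{itemize}
\item If $T=T'$, then $h=\prod_{\mu\in T}\varphi(\zeta_\mu)-1$, and $\|h\|_\rho\le3\tau$.
\item If $T\not\subseteq T'$, then some variable enters $h$ only through a factor $\psi$, and $\|h\|_\rho\le4\tau$.
\item If $T\subsetneq T'$, then $|T|\le1$ and $\|h\|_\rho\le2$, while $\lambda^{|T|-|T'|}\le\lambda^{-1}$.
\end{itemize}
In all cases $\lambda^{|T|-|T'|}\le\lambda^2$. By \eqref{eq:second},
\[
\EE\|\Gamma-\Id\|_F^2\le J^2r\max\big(17\lambda^4\tau^2,\ 5\lambda^{-2}\big)=\epsilon .
\]
By Markov's inequality, $\|\Gamma-\Id\|_F<1$ with probability at least $1-\epsilon$, and then $\Gamma$ is invertible.
\end{proof}

\subsection{Proof of Theorem~\ref{th:random}}

Define
\[
\xi_0(x)=\big(\sqrt{2/d}\;x,\ \beta\big),\qquad
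\xi_\ell(x)=\big(\sqrt{2/n_\ell}\,(\ReLU(z_\mu(\theta,x)))_{\mu\in N_\ell},\ \beta\big).
\]
For $\nu\in N_\ell$ we have $z_\nu(\theta,x)=\langle g_\nu,\xi_{\ell-1}(x)\rangle$, where the $g_\nu$ are independent standard Gaussian vectors. The next lemma is proved in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:sep}
There are $\gamma',c>0$, depending only on $L$ and $\gamma$, with the following property. If $X/\sqrt d$ is $\gamma$-separated, then each of the families $(\xi_\ell(x))_{x\in X}$, $0\le\ell\le L-2$, is $\gamma'$-separated, outside an event of probability at most $2|X|^2\sum_{\ell=1}^{L-2}e^{-cn_\ell}$.
\end{lemma}

Take $C_1$ from Lemma~\ref{lem:layer} for $\rho=1-\gamma'$. Note that $r_\ell\le(n+1)^L$, and put
\[
\epsilon'=2^{-L}\epsilon,\qquad k=\big\lceil(2n(n+1)^L/\epsilon')^{C_1}\big\rceil .
\]
Double completeness passes to supersets. So, for $C$ large enough, we may shrink $X$ to a union of exactly $(2k)^{L-1}$ disjoint affine bases. Then $|X|\le(n/\epsilon)^{C_2}$, where $C_2$ depends only on $L$ and $\gamma$. Let $E$ be the event that the families of Lemma~\ref{lem:sep} are $\gamma'$-separated. For $C$ large enough, $\PP(E)\ge1-\epsilon/2$.

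Call the affine bases \emph{blocks of level $1$}. Group the blocks of level $\ell$, $2k$ at a time, into blocks of level $\ell+1$. The only block of level $L$ is $X$. A block of level $\ell$ is \emph{good} if the values of $c_\ell$ on it span $\RR^{r_\ell}$. Let $p_\ell$ be the maximum, over the blocks of level $\ell$, of the probability that $E$ holds and the block is not good. We have $p_1=0$.

Fix a block of level $\ell+1$. By Markov's inequality, the probability that $E$ holds and more than $k$ of its sub-blocks are not good is at most $2p_\ell$. Now condition on the parameters of layers $1,\dots,\ell-1$, which determine $c_\ell$ and $\xi_{\ell-1}$. Suppose that $\xi_{\ell-1}$ is $\gamma'$-separated and that $k$ sub-blocks are good. From each of these, choose $r_\ell$ points at which the values of $c_\ell$ form a basis. Lemma~\ref{lem:layer} applies to these points, with the normalized vectors $\xi_{\ell-1}(x)$ and the $g_\nu$, $\nu\in N_\ell$. Its conclusion fails with conditional probability at most $\epsilon'$. When it holds, the block is good by \eqref{eq:c}, the function $1$ being the last coordinate for $T=\emptyset$. Hence
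\[
p_{\ell+1}\le2p_\ell+\epsilon' .
\]

For $\ell=L-1$, the conclusion of Lemma~\ref{lem:layer} even gives double completeness. So $X$ fails to be doubly complete with probability at most
\[
\epsilon/2+2p_{L-1}+\epsilon'\le\epsilon/2+2^{L-1}\epsilon'=\epsilon .
\]
Finally, each $z_\nu(\theta,x)$ has a density, so $X\subseteq\mathcal X_\theta$ almost surely. Completeness of $X$ then implies $\Vs(\theta)=\{0\}$. \qed

\begin{thebibliography}{99}

\bibitem{SG} P.~Stock and R.~Gribonval. An embedding of ReLU networks and an analysis of their identifiability. \emph{Constructive Approximation}, 2023. arXiv:2107.09370.

\bibitem{RK} D.~Rolnick and K.~P. Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.

\bibitem{PL} M.~Phuong and C.~H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR}, 2020.

\bibitem{BBM} J.~Bona-Pellissier, F.~Bachoc and F.~Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. \emph{Machine Learning}, 2023. arXiv:2112.12982.

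\bibitem{GLR} J.~E. Grigsby, K.~Lindsey and D.~Rolnick. Hidden symmetries of ReLU networks. \emph{ICML}, 2023.

\bibitem{GM} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem{GGM} J.~M. Gegenfurtner, M.~Grillo and G.~Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

\bibitem{BMB} J.~Bona-Pellissier, F.~Malgouyres and F.~Bachoc. Local identifiability of deep ReLU neural networks: the theory. \emph{NeurIPS}, 2022. arXiv:2206.07424.

\bibitem{XX} Y.~Xia and Z.~Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

\bibitem{CJM} N.~Carlini, M.~Jagielski and I.~Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO}, 2020.

\bibitem{CKMq} S.~Chen, A.~R. Klivans and R.~Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.

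\bibitem{DG} A.~Daniely and E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. \emph{ICLR}, 2023.

\bibitem{BJW} A.~Bakshi, R.~Jayaram and D.~P. Woodruff. Learning two layer rectified neural networks in polynomial time. \emph{COLT}, 2019. arXiv:1811.01885.

\bibitem{ATV} P.~Awasthi, A.~Tang and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.

\bibitem{CKM} S.~Chen, A.~R. Klivans and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512, 2020.

\bibitem{DSVa} A.~Daniely, N.~Srebro and G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426, 2023.

\bibitem{DSVb} A.~Daniely, N.~Srebro and G.~Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261:515--534, 1982.

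\bibitem{Frieze} A.~M. Frieze. On the Lagarias--Odlyzko algorithm for the subset sum problem. \emph{SIAM Journal on Computing}, 1986.

\bibitem{GKZ} D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g} and I.~Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. \emph{IEEE Transactions on Information Theory}, 2021.

\bibitem{SZB} M.~J. Song, I.~Zadik and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.

\bibitem{CGT} R.~Connelly, S.~J. Gortler and L.~Theran. Reconstruction in one dimension from unlabeled Euclidean lengths. \emph{Combinatorica}, 2024.

\bibitem{GKS} A.~Garg, N.~Kayal and C.~Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{FOCS}, 2020.

\bibitem{Barthe} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 1998.

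\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 2002.

\bibitem{DFS} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

The argument is a real version of the Schwartz--Zippel lemma. Let $0<\tau\le1$. We claim that every nonzero integer polynomial $F$ of total degree at most $e$ satisfies
\[
\PP\big(|F(\theta)|<\tau^e\big)\le2e\kappa\tau .
\]
This is clear if $F$ is constant. Otherwise, choose a variable $u$ in which $F$ has degree $j\ge1$. Its leading coefficient $F_j$ is a nonzero integer polynomial in the other variables, of degree at most $e-j$. By induction, $|F_j(\theta)|\ge\tau^{e-j}$ except with probability $2(e-j)\kappa\tau$.

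Fix the other variables so that this inequality holds. Then $|F(\theta)|<\tau^e$ forces $u$ to lie within $\tau$ of one of the $j$ complex roots of $F$. This has probability at most $2j\kappa\tau$, which proves the claim.

The set $\mathcal F_H$ has at most $(2H+1)^{|\paths|^2}$ elements, each of degree at most $2L$. The lemma follows by a union bound, with $\tau=\delta^{1/(2L)}$.

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $G$ be the standard Gaussian density, and let $\sigma=\sqrt{1-\rho}$. By Mehler's formula, $\|h\|_\rho$ is the Gaussian $L^2$ norm of $u\mapsto\EE\,h(\sqrt\rho\,u+\sigma g)$, where $g$ is standard normal. Therefore
\begin{equation}\label{eq:sup}
\|h_0(\cdot/\sigma)\|_\rho\le\sup_u|(G*h_0)(u)|,\qquad (G*h_0)(u)=e^{-u^2/2}\int h_0(t)G(t)e^{tu}\,dt .
\end{equation}

Let $J\ge1$ be an integer and put $R=\sqrt J/40$. Equip the polynomials of degree at most $J$ with the norm $\|\cdot\|_*$ of $L^2([0,R],dt/R)$. The Legendre polynomial of degree $j$ is bounded by $(3+\sqrt8)^j\le6^j$ on $[-3,1]$. Expanding a polynomial $P$ of degree at most $J$ in the Legendre basis of $[0,R]$, we get
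\[
\max_{[-R,R]}|P|\le(J+1)6^J\|P\|_*\le12^J\|P\|_* .
\]
So the linear form $P\mapsto\int_{-R}^RPG$ is represented by a polynomial $Q$ with $\|Q\|_*\le12^J$. Set
\[
\varphi_0=\frac{Q}{RG}\,\mathbf 1_{(0,R]},\qquad h_0=\varphi_0-\mathbf 1_{[-R,R]},\qquad\varphi=\varphi_0(\cdot/\sigma).
\]

The function $h_0G$ is supported in $[-R,R]$ and has $L^1$ norm at most $12^J+1$. Its moments of order at most $J$ vanish. We expand $e^{tu}$ in \eqref{eq:sup}, and use the bounds $|u|^je^{-u^2/2}\le\sqrt{j!}$, $j!\ge(j/e)^j$ and $\sqrt e/40<1/24$. This gives
\[
\sup_u|(G*h_0)(u)|\le(12^J+1)\sum_{j>J}\frac{R^j}{\sqrt{j!}}\le(12^J+1)\sum_{j>J}24^{-j}\le2^{-J}.
\]
With the Gaussian tail bound, we obtain
\[
\|\varphi-1\|_\rho\le2^{-J}+\big\|1-\mathbf 1_{[-\sigma R,\sigma R]}\big\|\le2^{-J}+\sqrt2\,e^{-\sigma^2J/6400}.
\]
On the other hand,
\[
\|\varphi\|^2\le\int\varphi_0^2\le\frac{144^J}{R\,G(R)^2}=e^{O(J)} .
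\]
It remains to take $J=\lceil C'\log(1/\tau)\rceil$, with $C'$ large enough in terms of $\rho$.

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

We show that each of the two operations that define $\xi_\ell$ preserves separation, up to a change of the constant. The lemma then follows by induction on $\ell$, conditioning on the earlier layers.

{\bf 1) Appending the coordinate $\beta$.} Let $u,v$ be $\gamma$-separated, and put $t=\|u\|\|v\|\ge\gamma^2$. By the Cauchy--Schwarz inequality, $\|(u,\beta)\|\,\|(v,\beta)\|\ge t+\beta^2$. So the cosine of the angle between the extended vectors is at most
\[
\frac{(1-\gamma)t+\beta^2}{t+\beta^2}\le1-\frac{\gamma t}{t+1}\le1-\frac{\gamma^3}{2}
\]
in absolute value. The extended family is therefore $\gamma^3/2$-separated.

{\bf 2) Applying a random layer.} Let $(\xi(x))_{x\in X}$ be $\gamma$-separated, and let $W$ be a standard Gaussian matrix with $n_\ell$ rows. Put $v(x)=\sqrt{2/n_\ell}\,\ReLU(W\xi(x))/\|\xi(x)\|$. Then $\EE\|v(x)\|^2=1$. For $x\ne x'$,
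\[
\EE\langle v(x),v(x')\rangle=1-\EE\big(\ReLU(g)-\ReLU(g')\big)^2,
\]
where $g,g'$ are standard normal with correlation in $[-1+\gamma,1-\gamma]$. By compactness, this is at most $1-2\tau$ for some $\tau=\tau(\gamma)\in(0,1/2]$.

Each of these squared norms and inner products is an average of $n_\ell$ independent, uniformly subexponential variables. By Bernstein's inequality, they all lie within $\tau/2$ of their means, except with probability $2|X|^2e^{-cn_\ell}$ for some $c=c(\gamma)>0$. In that case
\[
\|v(x)\|^2\ge1-\frac\tau2,\qquad
0\le\frac{\langle v(x),v(x')\rangle}{\|v(x)\|\|v(x')\|}\le\frac{1-3\tau/2}{1-\tau/2}\le1-\tau .
\]
So the vectors $\sqrt{2/n_\ell}\,\ReLU(W\xi(x))=\|\xi(x)\|\,v(x)$ are $\min(\tau,\gamma/2)$-separated.

\end{document}
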